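# Single-Link Search in Learning Belief Networks without Strong Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiang proved that the single-link algorithm LIM returns an I-map of every model that satisfies Composition and Strong Transitivity. The second axiom fails even for a Markov chain on five variables. We give an order for the tests of LIM under which it can be replaced by Weak Transitivity. With this order, fewer than $n^2$ tests on $n$ variables yield an I-map of every regular Gaussian model and of every model faithful to an undirected graph or a DAG, with or without hidden variables.

The result is optimal: Composition with Weak Transitivity is the weakest condition on triples of variables under which any order of LIM is guaranteed to succeed. We also prove a converse of Xiang's theorem, refute his generalization conjecture, and show that no finite set of axioms describes the learnable models exactly.

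**Keywords:** belief networks, learning, chordal graphs, conditional independence.

## 1 Introduction

Many algorithms build a belief network by starting from the empty graph and adding one link at a time. A basic requirement is that the outcome be an I-map, that is, a graph that asserts no false independence. For directed acyclic graphs (DAGs), Chickering and Meek [3] showed that the Composition axiom guarantees this. Search over chordal graphs, the structures of decomposable Markov networks, is harder. Earlier choices may make it impossible to add a necessary link without losing chordality.

Two guarantees are known for the chordal case. Xiang [14] abstracted single-link search into an algorithm called LIM, and proved that it returns an I-map under Composition and Strong Transitivity. Auvray and Wehenkel [1] allowed deletions as well as additions, and obtained a minimal chordal I-map of every model faithful to an undirected graph. Neither result covers all models faithful to a DAG, or all Gaussian models.

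We present PLIM, which is LIM with a rule for choosing the next link to test. It uses no new kind of move or test. Our main result is that PLIM returns an I-map of every model that satisfies Composition and *Weak* Transitivity. These axioms hold in all the faithful and Gaussian models just mentioned, and they survive the hiding of variables. Since PLIM is an instance of LIM, it also learns every model covered by Xiang's theorem.

The new guarantee concerns a prescribed search order, and it cannot hold for all orders. Its hypothesis cannot be weakened among conditions on three variables at a time, whatever order is used. In particular, Composition alone is not enough, which disproves the conjecture in [14] that LIM can learn whatever the common DAG algorithms can.

Section 2 fixes terminology, and Section 3 describes PLIM. Section 4 treats the conjecture. Section 5 establishes limits that any improvement of Xiang's theorem must respect. The main theorem and its optimality are proved in Section 6, and compared with earlier work in Section 7. Proofs not given in the text are in the Appendix.

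## 2 Background

Let $N$ be a set of $n$ variables, each with finitely many values. A *probabilistic domain model* (PDM) $M$ is a joint distribution over $N$. For disjoint subsets of $N$, $I(X,Z,Y)$ means that $X$ and $Y$ are independent given $Z$. We often write $XY$ for $X\cup Y$, and $x$ for $\{x\}$. The following hold in every PDM [10]:

**Symmetry** $I(X,Z,Y)\Longrightarrow I(Y,Z,X)$.

**Decomposition** $I(X,Z,YW)\Longrightarrow I(X,Z,Y)$.

**Weak Union** $I(X,Z,YW)\Longrightarrow I(X,ZW,Y)$.

**Contraction** $I(X,Z,Y)\ \&\ I(X,ZY,W)\Longrightarrow I(X,Z,YW)$.

We use Symmetry without mention. Our correctness proof uses no other property of probability, so it applies to continuous variables too. The next three axioms hold in some models only:

**Composition** $I(X,Z,Y)\ \&\ I(X,Z,W)\Longrightarrow I(X,Z,YW)$.

**Weak Transitivity** $I(x,V,y)\ \&\ I(x,Vz,y)\Longrightarrow I(x,V,z)$ or $I(z,V,y)$.

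**Strong Transitivity** $I(X,YV,Z)\ \&\ I(Y,ZV,W)\Longrightarrow I(X,YV,ZW)$.

We need Weak Transitivity only for single variables $x,y,z$. In Strong Transitivity, $Y$ and $Z$ are taken to be nonempty, since $Y=Z=\emptyset$ would force all variables to be independent.

A graph on $N$ is an *I-map* of $M$ if $I(X,Z,Y)$ holds whenever $Z$ separates $X$ from $Y$ in the graph (d-separates, for a DAG). It is a *P-map* if the converse also holds. A model with an undirected P-map is a *graph-isomorph*, and one with a DAG as P-map is a *DAG isomorph*. Both kinds are called *faithful*. Faithful models satisfy Composition and Weak Transitivity [10], and so do regular Gaussian models [7].

For disjoint $U,V\subseteq N$, the *minor* $M[U|V]$ is the independence relation on $U$ in which $X$ and $Y$ are independent given $Z$ iff $I(X,ZV,Y)$ holds in $M$ [8]. A minor is again the relation of a PDM. To see this, take an independent copy of $U$ from each conditional distribution of $U$ given a value of $V$, and bundle the copies of each variable. All the axioms above pass to minors. By an I-map *over $U$* we mean an I-map of $M[U|\emptyset]$.

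We now recall LIM [14]. Let $x,y$ be nonadjacent nodes of an undirected graph, and let $C$ be the set of their common neighbours. The link $\{x,y\}$ is *eligible* if $C$ is complete and meets every path from $x$ to $y$. The cases $C=\emptyset$ and $C\ne\emptyset$ are the type 1 and type 2 links of [14]. An eligible link is *accepted* if $I(x,C,y)$ is false. A graph is *terminal* if no eligible link is accepted.

A *run* of LIM starts from the empty graph and adds accepted links, one at a time and in any order, until the graph is terminal. Every graph in a run is chordal [14, Theorem 1]. Every I-map is terminal, because $C$ separates the ends of an eligible link. We call $M$ *learnable* if some run returns an I-map. As in [14], all tests are assumed exact.

**Theorem 1** (Xiang [14, Corollary 18]) *If $M$ satisfies Composition and Strong Transitivity, then every run of LIM returns an I-map of $M$.*

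We shall use two standard facts. The first builds an I-map one node at a time (cf. [6, 10]).

**Lemma 2** *Let $G$ be an undirected graph on $Us$, where $s\notin U$, in which the set $K$ of neighbours of $s$ is complete. If $G-s$ is an I-map over $U$ and $I(s,K,U\setminus K)$ holds, then $G$ is an I-map over $Us$.*

The second reduces Composition to three variables (cf. [2]). The minor it produces is pseudo-independent in the sense of [14].

**Lemma 3** *If $M$ violates Composition, then it has a minor on three variables in which $I(x,\emptyset,y)$ and $I(x,\emptyset,z)$ hold but $I(x,\emptyset,yz)$ fails. This minor is not learnable.*

## 3 PLIM: A Search Order for LIM

To *try* a missing link is to add it if it is eligible and accepted, and otherwise to do nothing. PLIM (for Pivoting LIM) makes each node the *pivot* once. Until then the node is *waiting*. A waiting node $v$ keeps a list $L(v)$ of its neighbours, in the order in which it acquired them.

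1. Start with the empty graph and with all nodes waiting.
2. While some node is waiting, perform the following *round*.
   - (a) Choose as pivot a waiting node $z$ with the most neighbours, breaking ties arbitrarily. The node $z$ stops waiting, and $L(z)$ is frozen.
   - (b) For each waiting node $v$ in turn, try $\{v,z\}$. If this link is added, go through $L(z)$ from first to last, and try $\{v,x\}$ for each entry $x$ not adjacent to $v$.
3. Continue as LIM, in any order, until the graph is terminal.

Every execution of PLIM is a run of LIM. Step 3 serves only to make this true for arbitrary models. Under Composition and Weak Transitivity it will add nothing.

The rule in step 2(a) is that of maximum cardinality search [13], applied here to a graph that is still being built. We call the links $\{v,x\}$ of step 2(b) *copied* links. A node that attaches to the pivot attempts to repeat the pivot's history.

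**Example 4 (A common effect)** Let $a\to c\leftarrow b$ be a P-map, and let $a$ be the first pivot. The link $\{c,a\}$ is accepted and $\{b,a\}$ is not. The second pivot is therefore $c$, with $L(c)=(a)$. Now $\{b,c\}$ is accepted, so $b$ copies the link to $a$. This time the test is conditioned on $c$, and the link is accepted.

## 4 The Generalization Conjecture Is False

Conjecture 1 of [14] asserts that LIM can learn an I-map of any PDM for which the common single-link algorithms can. As in [14], we regard the scores of these algorithms as exact independence tests. A *single-arc search* then starts from the empty DAG. It adds an arc $y\to x$ between nonadjacent nodes whenever this creates no directed cycle and $x$ depends on $y$ given the current parents of $x$. It stops when no such arc remains. Arcs may be required to follow a prescribed ordering of the nodes, as in K2 [4].

**Definition 5** *Let $H$ be an undirected graph on $N$ without isolated nodes. For each link $e=\{x,y\}$, take two uniform bits $\beta_{e,x},\beta_{e,y}$ that agree with probability $2/3$. The pairs for different links are mutually independent. In the* link model *$M_H$, the variable $x$ is the tuple of bits $\beta_{e,x}$ over the links $e$ at $x$.*

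**Lemma 6** *In $M_H$, $I(X,Z,Y)$ holds iff no link of $H$ joins $X$ to $Y$.*

Proof:

The marginal distribution of $XYZ$ is a product with one factor per link, and each factor involves only ends of that link. If no link joins $X$ to $Y$, the product has the form $f(X,Z)g(Y,Z)$, which gives $I(X,Z,Y)$. If a link joins $X$ to $Y$, its pair of bits is independent of $Z$. The two bits therefore remain dependent given $Z$. □

Link models are strictly positive, and by Lemma 6 they satisfy Composition.

**Theorem 7** *Let $H$ be a cycle on at least four nodes. Every single-arc search returns an I-map of $M_H$, but no run of LIM does.*

Proof:

By Lemma 6, both algorithms join only nodes that are adjacent in $H$. LIM returns a chordal subgraph of $H$, and so omits a link of $H$. The ends of that link are dependent given all other variables. Hence the result is not an I-map.

Two nonadjacent nodes of a DAG can always be joined by the arc that follows a topological ordering (the prescribed one, if there is one). A single-arc search therefore stops only at an acyclic orientation of all of $H$. By Lemma 6, each variable is then independent of its other nondescendants given its parents. A DAG with this property is an I-map [10]. □

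Thus the conjecture fails on four variables, even if LIM is granted the most favourable order.

## 5 Limits on a Better Characterization

We first show how restrictive Strong Transitivity is. We then examine what a more general theorem can and cannot promise.

### 5.1 Sparse models

**Theorem 8** *Let $M$ satisfy Strong Transitivity and have an undirected I-map of maximum degree $d$. If some two variables are dependent given all the others, then $n\le 2d+1$.*

Proof:

Let $x,w$ be such variables. They are adjacent in the I-map, so they and their neighbours number at most $2d$. If $n\ge 2d+2$, choose two further nodes $y,z$, and put $V=N\setminus\{x,y,z,w\}$. Since $V$ separates $\{x,w\}$ from $\{y,z\}$, both $I(x,yV,z)$ and $I(y,zV,w)$ hold. Strong Transitivity and Weak Union give $I(x,yzV,w)$, a contradiction. □

Theorem 1 therefore applies to no large connected Markov network of bounded degree that is faithful to its graph.

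### 5.2 Arbitrary search orders

The next theorem shows that Xiang's axioms are exactly what is needed if one uses only the stopping condition of LIM, and nothing about the path it took.

**Theorem 9** *$M$ satisfies Composition and Strong Transitivity iff, in every minor of $M$, every terminal chordal graph is an I-map.*

Terminal graphs that are not I-maps can be reached from the empty graph in very simple models. The following run has the same pattern as Example 6 of [14].

**Example 10 (A Markov chain)** Let the path $1-2-3-4-5$ be a P-map. LIM may add $\{1,4\}$, $\{4,5\}$, $\{2,5\}$ and $\{3,5\}$ by marginal tests. It may then add $\{3,4\}$ given $5$, $\{1,3\}$ given $4$, and $\{2,3\}$ given $5$.

Three links are now missing. The tests for $\{1,5\}$ and $\{2,4\}$ both condition on $3$, so neither link is accepted. The true link $\{1,2\}$ is not eligible, because the path $1-4-5-2$ avoids the only common neighbour $3$. The run ends without an I-map. In contrast, PLIM with first pivot $3$ returns the I-map with cliques $\{1,2,3\}$ and $\{3,4,5\}$.

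A theorem about LIM that covers Markov chains must therefore restrict the search order.

### 5.3 Finite sets of axioms

By an *axiom with $r$ alternatives* we mean a rule
$$s_1\ \&\ \cdots\ \&\ s_p\Longrightarrow t_1\text{ or }\cdots\text{ or }t_r,$$
where the $s_i$ and $t_j$ are independence statements about universally quantified variables and sets of variables. All axioms of Section 2 have this form. The use of arbitrarily long cycles against finite axiomatizations goes back to Studený [12].

**Theorem 11** *No finite set of axioms defines the class of learnable PDMs. The same is true of the class of PDMs for which every run of LIM returns an I-map.*

Proof:

Suppose that a finite set defines either class, and that each of its axioms has at most $r$ alternatives. Let $H$ be a cycle with more than $\max(r,3)$ links. By Theorem 7, some instance of one of the axioms fails in $M_H$. By Lemma 6, the falsity of each $t_j$ in this instance is witnessed by one link of $H$. Delete a link other than these witnesses, leaving a path $P$. In $M_P$ every $s_i$ is still true and every $t_j$ is still false, so $M_P$ violates the axiom.

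However, every run on $M_P$ returns $P$. Only links of $P$ can be accepted, and each missing link of $P$ joins two components and is accepted. By Lemma 6, $P$ is an I-map. Hence $M_P$ belongs to both classes, a contradiction. □

### 5.4 On the size of cliques

One might hope that a good order keeps the cliques small whenever the model permits. No order does.

**Theorem 12** *For each even $n\ge 6$ there is a DAG isomorph on $n$ variables that has a chordal I-map with cliques of size three, while every I-map returned by LIM has a clique of size at least $n/6+2$.*

## 6 Characterization of Models Learnable by PLIM

In this section we prove that PLIM is correct under Composition and Weak Transitivity. The idea is that copying keeps the neighbourhoods of the waiting nodes nested. Every waiting node can then be tested against the pivot, so no necessary link is blocked as in Example 10. The difficulty is that LIM cannot add a link merely to keep the graph in a convenient shape. Each copied link must be accepted by its own test.

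Lemma 13 supplies the required dependences. It shows that a node which depends on the pivot inherits dependences from the pivot.

**Lemma 13** *Let $A\subseteq C\subseteq U$, and let $v,z$ be distinct variables outside $U$. Suppose that $I(v,A,U\setminus A)$ and $\neg I(v,A,z)$.*

*(a) Then $\neg I(v,C,z)$.*

*(b) If Weak Transitivity holds, $x\in U\setminus C$ and $\neg I(z,C,x)$, then $\neg I(v,Cz,x)$.*

We use $L(v)$ also for the set of entries of the list, and write $L_x(v)$ for the set of entries that precede $x$. Lemma 14 describes the state of PLIM between rounds. Its fourth property says that the history of a waiting node can be replayed from the neighbourhood of any other waiting node.

**Lemma 14** *Let $M$ satisfy Composition and Weak Transitivity. At the start of each round, let $U$ be the set of earlier pivots. Then for all waiting nodes $v$ and $w$:*

1. *$L(v)$ is a complete subset of $U$;*
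2. *$L(v)\subseteq L(w)$ or $L(w)\subseteq L(v)$;*
3. *$I(v,\,L(v),\,U\setminus L(v))$;*
4. *$\neg I(v,\ L(w)\cup L_x(v),\ x)$ for each $x\in L(v)\setminus L(w)$.*

*Moreover, every link tried during the round is eligible, and every copied link is accepted.*

We can now prove the main theorem.

**Theorem 15** *Let $M$ satisfy Composition and Weak Transitivity. However ties are broken, steps 1 and 2 of PLIM produce a chordal I-map of $M$ with at most $n(n-1)$ tests, and step 3 adds no link.*

Proof:

Let $G$ be the graph at the end of step 2. Let $z_1,\dots,z_n$ be the pivots in order, and let $G_i$ be the subgraph of $G$ induced by $U_i=\{z_1,\dots,z_i\}$. Every link added in step 2 has a waiting end. Hence the neighbours of $z_i$ in $G_i$ are exactly the entries of its frozen list $L(z_i)$.

By Lemma 14, $L(z_i)$ is complete and $I(z_i,L(z_i),U_{i-1}\setminus L(z_i))$ holds. Lemma 2 and induction on $i$ show that $G_i$ is an I-map over $U_i$. Thus $G=G_n$ is an I-map. It is therefore terminal, and it is chordal because it arises in a run of LIM.

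There are $n(n-1)/2$ tests between a pivot and a waiting node. Every other test concerns a copied link and adds that link, so there are at most $n(n-1)/2$ of these. □

Since PLIM is a run of LIM, Theorems 1 and 15 combine as follows.

**Corollary 16** *If $M$ satisfies Composition and at least one of Weak and Strong Transitivity, then PLIM returns an I-map of $M$. In particular, it returns an I-map of every graph-isomorph, every DAG isomorph, every minor of these, and every regular Gaussian model.*

By Theorem 11, we cannot ask for a finite list of axioms equivalent to learnability. We can, however, determine the best sufficient condition of the following kind.

**Definition 17** *A* three-variable condition *is a set $\mathcal K$ of independence relations on three variables, closed under renaming. A PDM* meets *$\mathcal K$ if all of its three-variable minors belong to $\mathcal K$.*

Such a condition may say anything about three variables given an arbitrary context $V$. Weak Transitivity is one by definition, and Composition is one by Lemma 3.

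**Theorem 18** *For any three-variable condition $\mathcal K$, the following are equivalent.*

*(a) For every PDM that meets $\mathcal K$, some run of LIM returns an I-map.*

*(b) For every PDM that meets $\mathcal K$, every execution of PLIM returns an I-map.*

*(c) Every PDM that meets $\mathcal K$ satisfies Composition and Weak Transitivity.*

Proof:

Theorem 15 shows that (c) implies (b), and (b) clearly implies (a). Assume (a), and let $M$ meet $\mathcal K$. If $M$ violated Composition, the minor given by Lemma 3 would be an unlearnable PDM that meets $\mathcal K$. So Composition holds.

Suppose that $M$ violates Weak Transitivity. Then $\mathcal K$ contains a minor $T$ of $M$ in which
$$I(x,\emptyset,y),\qquad I(x,z,y),\qquad \neg I(x,\emptyset,z),\qquad \neg I(y,\emptyset,z).$$
These statements determine $T$. Indeed, $I(x,y,z)$ together with $I(x,\emptyset,y)$ would give $I(x,\emptyset,z)$ by Contraction and Decomposition. So $I(x,y,z)$ fails, and likewise $I(y,x,z)$ fails. By Decomposition, no variable is independent of the other two.

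By Lemma 6, $T$ is the relation of the link model of the path $x-z-y$. Now let $H$ be the cycle on four nodes. Any three of its nodes induce a path. By Lemma 6 again, every three-variable minor of $M_H$ is a renamed copy of $T$, whether or not the fourth variable is conditioned on. Thus $M_H$ meets $\mathcal K$, and Theorem 7 contradicts (a). □

For weakly transitive models we obtain an exact characterization. It follows at once from Theorem 15 and Lemma 3, since the axioms pass to minors.

**Corollary 19** *For a PDM $M$ that satisfies Weak Transitivity, the following are equivalent: $M$ satisfies Composition; every minor of $M$ is learnable; PLIM returns an I-map of every minor of $M$.*

Finally, superfluous links can be removed by the usual backward search. To *prune* a chordal graph is to repeat the following move for as long as possible: delete a link $\{x,y\}$ if the graph remains chordal and $x,y$ are independent given their common neighbours.

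**Corollary 20** *Under the hypothesis of Corollary 16, PLIM followed by pruning returns a chordal I-map of which no proper chordal subgraph on $N$ is an I-map.*

## 7 Remarks

Xiang [14, Section 5.4] observed on one example that changing the search order can repair a failure of LIM. Theorem 15 gives one rule that does so for all models with Composition and Weak Transitivity. These include the faithful model on which LIM fails in Example 6 of [14], and the sparse networks excluded by Theorem 8. Like Theorem 1, it needs neither strict positivity nor the Intersection axiom. The two transitivity axioms are incomparable. Example 10 satisfies only the weak one, and the link model of a path on three nodes satisfies only the strong one. The Strong Transitivity case of Corollary 16 is Xiang's.

Auvray and Wehenkel [1] proved that, for graph-isomorphs, every local optimum of a consistent and locally consistent score is a minimal chordal I-map. They conjectured the same for DAG isomorphs, and showed that it fails with hidden variables. Each move of PLIM and of pruning raises any score that is locally consistent in their sense. Corollary 20 therefore gives an explicit improving path from the empty graph to a minimal chordal I-map, in a class that includes DAG isomorphs with hidden variables. It makes no claim about other local optima.

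Theorem 18 measures the difference between the two graphical representations. Single-link search over DAGs needs only Composition [3]. Among three-variable conditions, search over chordal graphs needs exactly Weak Transitivity in addition. Deriving dependences from these two axioms is a known technique, developed for covariance graphs by Peña [11], and Lemma 13 is a step of that kind. The new ingredients are the copying rule and the fourth property in Lemma 14.

In the worst case, the number of tests in Theorem 15 is within a factor of two of the best possible for any order of LIM. If all variables are independent, every pair must be tested, since an untested pair could be the only dependent one. We give no bound on the size of the conditioning sets. Theorem 12 shows that they must sometimes be large.

## Appendix: Proofs

A node is *simplicial* if its neighbours form a complete set. A path that passes through a simplicial node can be shortened to avoid it. We use three classical facts.

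- (G1) A chordal graph that is not complete has two nonadjacent simplicial nodes [5].
- (G2) In a chordal graph, any ordering of a complete set can be continued to an ordering of all nodes in which the earlier neighbours of each node form a complete set [13].
- (G3) If $H$ is a proper chordal subgraph of a chordal graph $G$ on the same nodes, then some link of $G$ outside $H$ can be deleted from $G$ without losing chordality [6, Lemma 2.21].

**Lemma 2** (adding a simplicial node to an I-map)

Proof:

Let $Z$ separate $X$ from $Y$ in $G$. Enlarge $X$ to the union of the components of $G-Z$ that meet it, and enlarge $Y$ to the union of the other components. By Decomposition it suffices to treat the enlarged sets. Thus $XYZ=Us$, and no link joins $X$ to $Y$.

Suppose that $s\in X$, and put $X'=X\setminus s$. Then $K\subseteq X'Z$, so Weak Union gives $I(s,X'Z,Y)$. The I-map $G-s$ gives $I(X',Z,Y)$. Contraction yields $I(X,Z,Y)$. The case $s\in Y$ is symmetric.

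Suppose that $s\in Z$. The complete set $K$ cannot meet both $X$ and $Y$, so assume that it misses $Y$. Then no link joins $Xs$ to $Y$. The previous case gives $I(Xs,Z\setminus s,Y)$, and Weak Union gives $I(X,Z,Y)$. □

**Lemma 3** (reduction of Composition to three variables)

Proof:

Suppose that $M$ has no such minor. We show, for all $V$ and by induction on $|X|+|Y|$, that $I(X,V,Y)$ holds whenever $I(x,V,y)$ holds for all $x\in X$ and $y\in Y$. Together with Decomposition, this implies Composition.

There is nothing to prove if both sets have at most one element. Otherwise assume $|Y|\ge2$, and fix $z\in Y$. For $x\in X$ and $y\in Y\setminus z$, our supposition gives $I(x,V,yz)$, and hence $I(x,Vz,y)$. By induction, $I(X,V,z)$ and $I(X,Vz,Y\setminus z)$ hold. Contraction gives $I(X,V,Y)$.

In a minor of the stated form, links at $x$ are tested marginally as long as $x$ is isolated, and are not accepted. Every run therefore leaves $x$ isolated, and its outcome asserts the false statement $I(x,\emptyset,yz)$. □

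**Theorem 9** (terminal graphs and Strong Transitivity)

Proof:

Assume both axioms. This direction is essentially Xiang's, and we give a short proof that covers all terminal graphs. As the axioms pass to minors, it suffices to treat $M$ itself. We use induction on $n$.

Let $G$ be chordal and terminal. A complete graph is an I-map, so by (G1) we may take nonadjacent simplicial nodes $x,w$, with neighbourhoods $A,B$. Put $R=N\setminus\{x,w\}$.

A simplicial node is not a common neighbour of two nonadjacent nodes, and paths can avoid it. Hence a link that is eligible in $G-x$ or $G-w$ is eligible in $G$, with the same test. Both smaller graphs are therefore terminal, and by induction they are I-maps. In particular,
$$I(x,A,R\setminus A)\qquad\text{and}\qquad I(w,B,R\setminus B).$$
By Lemma 2 it suffices to prove $I(x,A,(R\setminus A)w)$, or its counterpart for $w$.

If $A\subseteq B$, then $\{x,w\}$ is eligible with common neighbours $A$. So $I(x,A,w)$ holds, and Composition gives the claim. The case $B\subseteq A$ is symmetric. Otherwise choose $y\in A\setminus B$ and $z\in B\setminus A$, and put $V=R\setminus\{y,z\}$. Weak Union gives $I(x,yV,z)$ and $I(y,zV,w)$. Strong Transitivity and Weak Union give $I(x,R,w)$, and Contraction with $I(x,A,R\setminus A)$ gives the claim.

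Conversely, assume that terminal chordal graphs are I-maps in every minor. Composition follows from Lemma 3. Suppose that $I(X,YV,Z)$ and $I(Y,ZV,W)$. Fix $y\in Y$ and $z\in Z$, and put $V'=(YZV)\setminus\{y,z\}$. For $x\in X$ and $w\in W$, Decomposition and Weak Union give $I(x,yV',z)$ and $I(y,zV',w)$.

The only eligible links of the path $x-y-z-w$ are $\{x,z\}$ and $\{y,w\}$. The path is therefore terminal in $M[\{x,y,z,w\}|V']$. It is then an I-map of this minor, which gives $I(x,YZV,w)$. Composition yields $I(X,YZV,W)$, and Contraction with $I(X,YV,Z)$ yields $I(X,YV,ZW)$. □

**Theorem 12** (large cliques are unavoidable)

Proof:

Let $n=2k$. Consider the DAG with arcs $a_i\to d_i\leftarrow a_{i+1}$, where indices run modulo $k$. Every DAG is the P-map of some PDM [9]; let $M$ be such a model. The moral graph, which is an I-map, consists of the cycle $a_1,\dots,a_k$ with a triangle $a_i,d_i,a_{i+1}$ on each link. Joining $a_1$ to every other $a_i$ gives a chordal I-map with cliques of size three.

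Let $G$ be an I-map returned by LIM. It contains the cycle $a_1,\dots,a_k$, since consecutive nodes of the cycle are dependent given all other variables. Choose a link $\{a_i,a_j\}$ of $G$ whose ends are at the greatest distance $\ell$ along this cycle. The other arc between its ends has length $k-\ell\ge2$, and forms a cycle with the link.

A shortest cycle through the link on the nodes of this arc has no chord, so it is a triangle. Its third node splits the arc into parts of lengths $p,q\ge1$. The maximality of $\ell$ gives $\min(p,\ell+q)\le\ell$, so $p\le\ell$. Likewise $q\le\ell$. Hence $k=\ell+p+q\le3\ell$.

When $\{a_i,a_j\}$ was added, its ends were dependent given the set $C$ of their common neighbours at that time. One of the two paths between them in the DAG is therefore active given $C$. This path contains at least $\ell$ of the nodes $d_t$. They are colliders without descendants, so all of them lie in $C$. Thus $C\cup\{a_i,a_j\}$ is a complete set of size at least $k/3+2=n/6+2$. □

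**Lemma 13** (inheriting dependences from the pivot)

Proof:

(a) Decomposition gives $I(v,A,C\setminus A)$. If $I(v,C,z)$ held, Contraction would give $I(v,A,(C\setminus A)z)$, and hence $I(v,A,z)$. This contradicts the hypothesis.

(b) Weak Union and Decomposition give $I(v,C,x)$. If $I(v,Cz,x)$ also held, Weak Transitivity would give $I(v,C,z)$ or $I(z,C,x)$. The first is excluded by (a), and the second by hypothesis. □

**Lemma 14** (the state of PLIM between rounds)

Proof:

Before the first round, $U$ and all lists are empty, and properties 1–4 are trivial. Assume that they hold at the start of a round with pivot $z$. We write $L$ for the lists at the start of the round and $L'$ for the lists at its end. Put $K=L(z)$. By property 2 and the choice of the pivot, $L(v)\subseteq K$ for every waiting $v$. By property 1, $Kz$ is complete.

*The links tried.* Fix a waiting node $v\ne z$, and put $A=L(v)$. Each link added during another node's turn joins that node to a member of $Kz$. So the neighbours of $v$ are still $A$ when its turn begins. Throughout its turn they form a subset $D$ of the complete set $Kz$. For $x\in Kz\setminus D$, the common neighbours of $v$ and $x$ are exactly $D$. This set is complete and meets every path from $v$ to $x$. Hence $\{v,x\}$ is eligible, and its test is $I(v,D,x)$.

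The first test is $I(v,A,z)$. If it holds, then $L'(v)=L(v)$. Otherwise we say that $v$ *joins* the pivot. By property 3, Lemma 13 applies to a node that joins.

Suppose that $v$ joins. We show by induction along $L(z)$ that every copied link is accepted. When an entry $x\in K\setminus A$ is reached, the neighbours of $v$ are $Cz$, where $C=A\cup L_x(z)$. Property 4 for the nodes $z$ and $v$ gives $\neg I(z,C,x)$. Lemma 13(b) gives $\neg I(v,Cz,x)$, so the link is accepted.

Consequently, if $v$ joins, then $L'(v)$ consists of $L(v)$, followed by $z$, followed by $K\setminus A$ in the order of $L(z)$. As a set, $L'(v)=Kz$. It remains to verify properties 1–4 for the lists $L'$, with $Uz$ in place of $U$.

*Properties 1 and 2.* Each new neighbourhood is either an unchanged subset of $K$ or the complete set $Kz$. Both properties follow.

*Property 3.* If $v$ does not join, then $I(v,A,U\setminus A)$ and $I(v,A,z)$ hold. Composition gives $I(v,A,Uz\setminus A)$.

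If $v$ joins, Weak Union gives $I(v,K,U\setminus K)$. Property 3 for $z$ is $I(z,K,U\setminus K)$. Composition gives $I(vz,K,U\setminus K)$, and Weak Union gives $I(v,Kz,U\setminus K)$, as required.

*Property 4.* Let $v,w$ be waiting after the round, and let $x\in L'(v)\setminus L'(w)$. Since $L'(v)\subseteq Kz$, the node $w$ did not join. Put $A=L(v)$ and $B=L(w)=L'(w)$. We must show that
$$\neg I(v,\ B\cup L'_x(v),\ x).$$
There are three cases.

- If $x\in A$, then $L'_x(v)=L_x(v)$, and the statement is property 4 at the start of the round.
- If $x=z$, then $v$ joined and the conditioning set is $AB$. The statement is Lemma 13(a) with $C=AB$.
- Otherwise $v$ joined and $x\in K\setminus(AB)$. The conditioning set is $Cz$, where $C=A\cup B\cup L_x(z)$. By property 2, $AB$ equals $L(u)$ for some $u\in\{v,w\}$. Property 4 for the nodes $z$ and $u$ gives $\neg I(z,C,x)$. Lemma 13(b) gives $\neg I(v,Cz,x)$. □

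**Corollary 20** (pruning)

Proof:

PLIM returns a chordal I-map by Corollary 16. The rest of the argument is standard (cf. [1]). Suppose that $G$ and $G'=G-\{x,y\}$, obtained by deleting one link, are both chordal. Let $C$ be the set of common neighbours of $x$ and $y$. Then $C$ is complete, since otherwise $G'$ has a chordless cycle of length four. Also $C$ separates $x$ from $y$ in $G'$, since a shortest path avoiding $C$ would form a chordless cycle of length at least four in $G$.

We first show that if $G$ is an I-map and $I(x,C,y)$ holds, then $G'$ is an I-map. Order the nodes of $G$ by (G2), beginning with $C$, then $x$, then $y$. The earlier neighbours of each node separate it in $G$ from the other earlier nodes, because later nodes can be removed from any path in reverse order. So each node is independent of the other earlier nodes given its earlier neighbours.

In $G'$, only $y$ has different earlier neighbours, and the corresponding statement for $y$ is $I(y,C,x)$. No node after $y$ is adjacent to both $x$ and $y$, so all sets of earlier neighbours remain complete. Repeated use of Lemma 2 shows that $G'$ is an I-map.

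Thus pruning ends at a chordal I-map $G$. Suppose that a proper chordal subgraph $H$ of $G$ were an I-map. By (G3), deleting some link $\{x,y\}$ from $G$ leaves a chordal graph $G'$ that contains $H$. Then $G'$ is an I-map, so $I(x,C,y)$ holds. Pruning could therefore continue, a contradiction. □
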